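\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rsk}{\mathcal{R}}
\newcommand{\Ropt}{\mathcal{R}_{\mathrm{opt}}}
\newcommand{\Remp}{\mathcal{R}_{\mathrm{emp}}}

\title{A single covariance estimate for the expected risk of Statistical Proper Orthogonal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected projection error of a reduced basis computed from random snapshots is considered. For the Statistical Proper Orthogonal Decomposition (SPOD), Dolgov, Kalise and Saluzzi bound this error by a chain of two inequalities, involving the exact and the sampled eigenvalues respectively. Their proof uses eigenvalue perturbation theory and estimates three error terms. Shorter arguments are known in principal component analysis, but they address only the first inequality.

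We obtain the whole chain from one application of the Cauchy--Schwarz inequality. The quantities being compared lie in an interval whose length is a covariance, and centring the projector in this covariance makes one bound serve both inequalities. The proof is self-contained and gives a smaller constant, which an example shows to be sharp. The same example shows that the sampled eigenvalues in the original statement must be understood in expectation.
\end{abstract}

\section{Introduction}

Feedback control of a discretized fluid flow is usually affordable only after the state has been projected onto a subspace of small dimension. When the initial condition or the parameters are random, this subspace must also represent trajectories that were not seen during its construction. The SPOD method of Dolgov, Kalise and Saluzzi \cite{DKS} therefore draws $N$ random snapshots of the controlled state $y\in\R^d$, and keeps the $\ell$ leading eigenvectors $U^\ell$ of their second moment matrix $G$. Its justification is \cite[Proposition~1]{DKS}: if $\Var[y_jy_k]\le C^2$ for all $j,k$, then
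\begin{equation}\label{eq:dks}
\E\big[\|y-U^\ell(U^\ell)^\top y\|_2^2\big]
\le \sum_{j=\ell+1}^d\lambda_j^*+2d\ell\frac{C}{\sqrt N}
\le \sum_{j=\ell+1}^d\E[\lambda_j]+(d+\ell)d\frac{C}{\sqrt N},
\end{equation}
where $\lambda_j$ and $\lambda_j^*$ are the eigenvalues of $G$ and of $G^*=\E[yy^\top]$. In \cite{DKS} the last sum is printed without the expectation. It is then random, and the second inequality can fail for particular samples (Section~\ref{sec:fail}). We prove \eqref{eq:dks}, and we also bound the probability of such a failure.

The proof in \cite{DKS} estimates three terms: the displacement of the leading eigenvalues, a trace remainder, and the displacement of the trailing eigenvalues. Each is reduced to the spectral norm of $G-G^*$, which is then compared with the Frobenius norm. Two of the three need a perturbation theorem. The Bauer--Fike theorem is quoted, although matching eigenvalues of equal index calls for Weyl's inequality.

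The same problem has been studied for principal component analysis, where the basis is viewed as an empirical risk minimizer \cite{STWCK,BBZ}. The simplest arguments we know are those of Rei\ss{} and Wahl \cite[Proposition~2.2]{RW} and of Bhattacharya, Hosseini, Kovachki and Stuart \cite[Theorem~3.4]{BHKS}. Both replace perturbation theory by Fan's variational principle \cite{Fan} and the Cauchy--Schwarz inequality, and both yield the first inequality in \eqref{eq:dks}. However, their error terms grow like $\sqrt\ell$, whereas the second inequality requires one of size $d-\ell$. To reach \eqref{eq:dks} for every $\ell$, they must be supplemented by Weyl's inequality or by a second estimate for the complementary projector.

Here we remove the need for a second estimate. As in \cite{BHKS}, the closest earlier work, we bound the difference between the expected and the empirical risk. This difference is the sum of two nonnegative gaps, one for each inequality in \eqref{eq:dks}. It is also a covariance between a projector and $G$, so a multiple of the identity can be subtracted from the projector. The resulting bound is symmetric in $\ell$ and $d-\ell$, and controls both gaps at once.

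The ingredients are known. For the ordering of the risks see \cite{STWCK,BHKS}. Writing the optimism of a training error as a covariance is familiar from Efron \cite{Efron}, and the centred projector is the one used by Conway, Hardin and Sloane \cite{CHS} to embed the Grassmannian in a sphere. Our contribution is their combination into one estimate that proves all of \eqref{eq:dks}, with a sharp constant. For the first inequality taken alone, our argument is a variant of \cite{BHKS} and is not shorter.

Section~\ref{sec:back} fixes the notation and recalls Fan's principle with its proof. Section~\ref{sec:main} proves \eqref{eq:dks}, and Section~\ref{sec:ex} tests the result on an explicit example.

\section{Background}\label{sec:back}

\subsection{Random snapshots and their risks}

In \cite{DKS}, $y=y(t;\mu)$ is an optimal trajectory with a random parameter $\mu$, evaluated at a uniformly distributed time $t\in[0,T]$. The dynamics play no role in the estimate, so let $y$ be any random vector in $\R^d$ with
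\begin{equation}\label{eq:var}
\sqrt{\Var[y_jy_k]}\le C<\infty,\qquad j,k=1,\dots,d.
\end{equation}
Let the snapshots $y^{(1)},\dots,y^{(N)}$ be iid copies of $y$, independent of $y$, and set
\[
G=\frac1N\sum_{i=1}^N y^{(i)}(y^{(i)})^\top,\qquad G^*=\E[yy^\top].
\]
Their eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_1^*\ge\dots\ge\lambda_d^*$. For $1\le\ell\le d$, the columns of $U^\ell\in\R^{d\times\ell}$ are orthonormal eigenvectors of $G$ for $\lambda_1,\dots,\lambda_\ell$. Ties may be resolved by any measurable rule depending on the snapshots. We write
\[
\Remp=\sum_{j>\ell}\E[\lambda_j],\qquad
\Ropt=\sum_{j>\ell}\lambda_j^*,\qquad
\Rsk=\E\big[\|y-U^\ell(U^\ell)^\top y\|_2^2\big]
\]
for the mean empirical risk, the optimal risk and the expected risk.

Matrices carry the inner product $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, with norm $\|\cdot\|_F$. Each of the $d^2$ entries of $G$ is an average of $N$ iid variables of variance at most $C^2$. Hence
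\begin{equation}\label{eq:mc}
\E[G]=G^*,\qquad \E\|G-G^*\|_F^2\le\varepsilon^2,\qquad\text{where }\ \varepsilon=\frac{dC}{\sqrt N}.
\end{equation}

\subsection{Optimality of the POD basis}

Apart from the spectral theorem, we need only the property that defines POD. We include its classical proof.

\begin{theorem}[Fan \cite{Fan}]\label{thm:fan}
Let $A\in\R^{d\times d}$ be symmetric with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$. Then $\langle\Pi,A\rangle\ge\sum_{j>\ell}\alpha_j$ for every orthogonal projector $\Pi$ of rank $d-\ell$.
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_d$ be corresponding orthonormal eigenvectors. The numbers $w_j=v_j^\top\Pi v_j$ lie in $[0,1]$ and sum to $d-\ell$, and $\langle\Pi,A\rangle=\sum_j\alpha_jw_j$. Therefore
\[
\langle\Pi,A\rangle-\sum_{j>\ell}\alpha_j
=\sum_{j\le\ell}(\alpha_j-\alpha_\ell)w_j+\sum_{j>\ell}(\alpha_\ell-\alpha_j)(1-w_j)\ge0.\qedhere
\]
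\end{proof}

\section{Expected risk from a single estimate}\label{sec:main}

The main result places the three risks in one short interval.

\begin{prop}\label{prop:main}
Assume \eqref{eq:var}, and let $\kappa=\sqrt{\ell(d-\ell)/d}$. For all $N\ge1$ and $1\le\ell\le d$,
\begin{equation}\label{eq:main}
\Remp\le\Ropt\le\Rsk\le\Remp+\kappa\varepsilon.
\end{equation}
In particular, both inequalities in \eqref{eq:dks} hold.
\end{prop}

\begin{proof}
Let $Q=I-U^\ell(U^\ell)^\top$, and let $Q^*$ be a deterministic projector built in the same way from $G^*$. Since $\|Qy\|_2^2=\langle Q,yy^\top\rangle$ and $y$ is independent of $Q$, we have $\Rsk=\E\langle Q,G^*\rangle$. Theorem~\ref{thm:fan}, applied to $G$ and to $G^*$, gives
\[
\Remp=\E\langle Q,G\rangle\le\E\langle Q^*,G\rangle=\langle Q^*,G^*\rangle=\Ropt\le\E\langle Q,G^*\rangle=\Rsk.
\]
Put $c=(d-\ell)/d$. From $\|Q\|_F^2=\mathrm{tr}\,Q=cd$ we get $\|Q-cI\|_F^2=dc(1-c)=\kappa^2$. As $G^*-G$ has mean zero, the Cauchy--Schwarz inequality for $\E\langle\cdot,\cdot\rangle$ and \eqref{eq:mc} give
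\begin{equation}\label{eq:cov}
\Rsk-\Remp=\E\langle Q-cI,\;G^*-G\rangle\le\kappa\varepsilon.
\end{equation}
This proves \eqref{eq:main}. Since $\kappa\le\min\{\ell,d-\ell\}$, it follows that $\Rsk\le\Ropt+2\ell\varepsilon$ and $\Ropt\le\Remp+(d-\ell)\varepsilon$, which are the two inequalities in \eqref{eq:dks}.
\end{proof}

Table~\ref{tab} compares this proof with the earlier ones. By \eqref{eq:main}, $\kappa\varepsilon$ bounds even the sum of the two gaps listed there.

\begin{table}[htbp]
\centering
\begin{tabular}{l|cc|cc}
Proof & $\Rsk-\Ropt$ & $\Ropt-\Remp$ & Spectral tool & Terms estimated\\ \hline
\cite{DKS} & $2\ell\,\varepsilon$ & $(d-\ell)\,\varepsilon$ & perturbation theorem & 3\\
\cite{RW} & $\sqrt{2\ell}\,\varepsilon$ & not stated & Fan's principle & 1\\
\cite{BHKS} & $\sqrt{\ell}\,\varepsilon$ & not stated & Fan's principle & 1\\
Proposition~\ref{prop:main} & $\kappa\varepsilon$ & $\kappa\varepsilon$ & Fan's principle & 1
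\end{tabular}
\caption{Upper bounds on the two gaps given by each argument under assumption \eqref{eq:var}.}
\label{tab}
\end{table}

\begin{remark}\label{rem:prob}
The sampled eigenvalues can also be controlled without averaging. For every sample, Theorem~\ref{thm:fan} gives
\[
\langle Q^*,G^*-G\rangle\le\Ropt-\sum_{j>\ell}\lambda_j\le\langle Q,G^*-G\rangle.
\]
Both projectors have Frobenius norm $\sqrt{d-\ell}$, so the middle term has mean square at most $(d-\ell)\varepsilon^2$. By Markov's inequality, for $\ell<d$ the second inequality in \eqref{eq:dks} holds with $\lambda_j$ in place of $\E[\lambda_j]$ with probability at least $1-1/(d-\ell)$. For $\ell=d$ it is an identity.
\end{remark}

\begin{remark}
The mutual independence of the snapshots was used only in \eqref{eq:mc}. That bound persists if each of $N$ independent trajectories contributes $n_t$ correlated snapshots, each distributed as $y$, and $G$ is the average over all of them. Indeed, an average of variables with standard deviation at most $C$ has standard deviation at most $C$. Proposition~\ref{prop:main} thus covers this sampling scheme too.
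\end{remark}

\section{An example with a random initial condition}\label{sec:ex}

This section is not needed for the proof of \eqref{eq:dks}. It shows that the constant in \eqref{eq:main} is sharp, and that the expectation of $\lambda_j$ in \eqref{eq:dks} cannot be dropped.

\subsection{Problem formulation}

Let $1\le\ell<d$ and take the dynamics $\dot y=0$, so that every trajectory stays at its initial condition. With probability $1/d$, let this be a uniformly chosen coordinate vector. Otherwise, let it be uniform on $\{\pm d^{-1/2}\}^d$.

In the first case $y_j^2$ is a Bernoulli variable of mean $1/d$, and $y_jy_k=0$ for $j\ne k$. In the second case $y_j^2=1/d$, and $y_jy_k=\pm1/d$ with equal probabilities. Hence
\[
G^*=\frac1dI,\qquad \Var[y_jy_k]=\frac{d-1}{d^3}=:C^2\quad\text{for all }j,k.
\]
It follows that $\Rsk=\Ropt=(d-\ell)/d$ and $\varepsilon^2=(d-1)/(dN)$.

\subsection{Sharpness of the constant}

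Take $N=\ell$. Then $G$ has rank at most $\ell$, so $\Remp=0$ and
\[
\frac{\Rsk-\Remp}{\kappa\varepsilon}=\sqrt{\frac{d-\ell}{d-1}}.
\]
Thus \eqref{eq:cov} is an equality for $\ell=1$ in every dimension, and for each fixed $\ell$ the ratio tends to $1$ as $d\to\infty$. No factor smaller than $1$, even one depending on $\ell$, can be placed in front of $\kappa\varepsilon$ in \eqref{eq:main} for all $d$ and $N$.

\subsection{Necessity of averaging the sampled eigenvalues}\label{sec:fail}

Since $y$ takes finitely many values, all $N$ snapshots coincide with positive probability, and then $\sum_{j>\ell}\lambda_j=0$. On this event, the second inequality in \eqref{eq:dks} with $\lambda_j$ in place of $\E[\lambda_j]$ would read $(d-\ell)/d\le(d-\ell)\varepsilon$. This is false for $N>d(d-1)$. The comparison of the two outer terms, $(d-\ell)/d\le(d+\ell)\varepsilon$, also fails for large $N$. The bound by sampled eigenvalues must therefore be read in expectation, as in \eqref{eq:dks}, or in probability, as in Remark~\ref{rem:prob}.

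\section*{Concluding remarks}

Both inequalities in the SPOD risk estimate follow from the optimality of the POD basis and the covariance bound \eqref{eq:cov}. The argument uses no eigenvalue perturbation theorem, and it replaces the factors $2\ell$ and $d-\ell$ by the single factor $\sqrt{\ell(d-\ell)/d}$.

The estimate concerns the projection error and assumes nothing about the spectrum. Faster rates in $N$ are available when there is a spectral gap \cite{RW}. Passing from the projection error to the cost of the reduced feedback law would require stability estimates for the closed loop, which we have not considered.

\end{document}
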